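\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact Conditions for a Unique Nash Equilibrium in Consumer Load Balancing Games over Smart Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under real-time pricing, consumers who schedule their own demands play a noncooperative game, whose outcome is hard to predict unless its Nash equilibrium is unique. In this paper, uniqueness is studied for the load balancing game of Agarwal and Cui, with daily energy requirements and time-varying revenue rates present together. Generation costs are twice continuously differentiable and strictly convex, with unbounded marginal cost and no hard capacity limit. For average-cost pricing with unit price $A$, the equilibrium is shown to be unique for every consumer population and every number of time slots if and only if the range of the curvature $XA''(X)/A'(X)$ lies in one of the explicit intervals $[a_r,b_r]$, $0\le r\le1$. These intervals run from $[-3/2,\infty)$ to $[-2,2]$. Strict convexity is thus not sufficient, even for a single polynomial cost shared by all slots. The exact condition is also found for equilibria in which each consumer's share of each slot is capped; $3/4$ is the largest cap under which there is at most one such equilibrium for all the costs considered. For increasing-block pricing, the equilibrium is shown to be unique with no condition on curvature or shares, and to minimize the total generation cost when consumers have only a daily requirement and no revenue. The uniqueness results extend to slot-dependent costs, separable smooth concave revenues, and generalized polymatroid constraints.
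\end{abstract}

\section{Introduction}

A retailer that ties the price of electricity to the current load gives its consumers a reason to move demand away from peak hours. It also makes each bill depend on what the other consumers do, so the load curve becomes the outcome of a game. If that game has several Nash equilibria, the tariff and the consumer data do not determine the load for which the retailer has to plan.

Agarwal and Cui \cite{AC} formulated this game for two tariffs, average-cost pricing and increasing-block pricing, with one convex generation cost common to all time slots. For consumers with a daily energy requirement and no revenue, they obtained a unique equilibrium under both tariffs when the cost is strictly convex. For consumers who earn revenue, they set the requirements to zero, which separates the game into independent slots. However, uniqueness was not addressed when requirements and revenues are present together.

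With average-cost pricing the game is an atomic splittable flow game, and much is known about uniqueness in such games. The results are conveniently compared through the curvature $\kappa(X)=XA''(X)/A'(X)$ of the unit price $A$; convexity of the generation cost says only that $\kappa\ge-2$. The authors in \cite{ORS} proved uniqueness on parallel links when marginal payments increase with the total load, which requires $\kappa\ge-1$. The networks that guarantee uniqueness were studied in \cite{RS,BFHH}. For convex prices, i.e., $\kappa\ge0$, uniqueness was proved under power bounds in \cite{JBGO}, for bidirectional flow polymatroids in \cite{HT}, and recently for all polymatroids by Harks \cite{H2}; the last two works also allow player-specific prices. In \cite{H1}, Harks determined the price classes, closed under positive affine transformations, that give uniqueness for $N$ players with arbitrary compact convex strategy sets. For strictly convex generation costs his condition reads $-2\le\kappa\le2+4/(N-1)$. However, this condition is not necessary for load balancing, as \cite{ORS,H2} show, and none of these results decides the case where $\kappa$ takes values both below $-1$ and well above $2$. Such values are natural for a generation fleet, since $\kappa$ is close to $-2$ on a plateau of the marginal cost and large at a steep step. Increasing-block pricing is the serial cost sharing rule of Moulin and Shenker \cite{MS}, who proved uniqueness for a single good, corresponding here to a single slot.

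In this paper we determine exactly which smooth strictly convex costs with unbounded marginal cost give a unique equilibrium under average-cost pricing, for all numbers of consumers and slots. The curvature must stay in one of the intervals $[a_r,b_r]$, $0\le r\le1$, where
\begin{equation}\label{eq:ab}
a_r=-1-\inf_{w>0}\Big(w+\frac1{1+w^r}\Big),\qquad
b_r=\inf_{w>0}\Big(w+\frac1{(1+w)^r-1}\Big),
\end{equation}
and $b_0=\infty$. No closure assumption on a class of costs is needed: a single cost that violates the condition has two equilibria in some game of the form given in \cite{AC}, with that same cost in every slot. We also give the exact condition when the share of any one consumer in a slot is capped. For increasing-block pricing we prove uniqueness for all such costs, and we extend the load balancing property of \cite{AC} to slot-dependent costs.

Section~\ref{sec:model} sets up the game and derives an inequality satisfied by any two equilibria. The two tariffs are analyzed in Sections~\ref{sec:avg} and~\ref{sec:ibp}, and Section~\ref{sec:concl} concludes.

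\section{System Model}\label{sec:model}

One retailer serves $N$ consumers over $T$ slots. Consumer $i$ demands $x_{i,t}\ge0$ in slot $t$, and the load $X_t=\sum_i x_{i,t}$ costs the retailer $C_t(X_t)$. When a single slot is discussed we drop $t$. We then write $x=(x_1,\dots,x_N)$ for its demand vector, $X$ for its load, and $s_i=x_i/X$ for the share of consumer $i$. For a vector $z$ and an index set $S$ we write $z(S)=\sum_{j\in S}z_j$.

\begin{defi}
A cost $C$ is \emph{admissible} if it is strictly convex and continuously differentiable on $[0,\infty)$, twice continuously differentiable on $(0,\infty)$, and satisfies $C(0)=0$, $C'(0)\ge0$, and $C'(X)\to\infty$ as $X\to\infty$.
\end{defi}

All costs in this paper are admissible. The average cost is $A(X)=C(X)/X$, with $A(0)=C'(0)$. It tends to infinity, and for $X>0$ both $A$ and $A'=(C'-A)/X$ are positive. Since $C''=2A'+XA''$, the curvature satisfies
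\[
\kappa_C(X)=\frac{XA''(X)}{A'(X)}=\frac{C''(X)}{A'(X)}-2\ge-2 .
\]
For a nonempty family $\F$ of admissible costs, let $K(\F)=\{\kappa_C(X):C\in\F,\ X>0\}$.

\subsection{Noncooperative Load Balancing Game}

Under \emph{average-cost pricing} consumer $i$ pays $M_i(x)=x_iA(X)$ in a slot. Its marginal payment $m_i=\partial M_i/\partial x_i$ is
\begin{equation}\label{eq:mavg}
m_i(x)=A(X)+x_iA'(X)=(1-s_i)A(X)+s_iC'(X),
\end{equation}
with $m_i(0)=C'(0)$. Note that $\partial m_i/\partial x_i=A'(X)(2+\kappa_C(X) s_i)\ge0$. Under \emph{increasing-block pricing} it pays $M_i(x)=\int_0^{x_i}C'\big(\sum_j\min(\xi,x_j)\big)\,d\xi$, so that
\begin{equation}\label{eq:mibp}
m_i(x)=C'(q_i(x)),\qquad q_i(x)=\sum_j\min(x_i,x_j).
\end{equation}
In both cases $m_i$ is continuous and $M_i$ is convex in $x_i$.

Consumer $i$ chooses $(x_{i,1},\dots,x_{i,T})$ from a set $\mathcal X_i\subset\R_+^T$ so as to maximize $\sum_t\big(E_{i,t}(x_{i,t})-M_{i,t}\big)$, where $E_{i,t}$ is its revenue in slot $t$.

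\begin{defi}
In a \emph{basic game}, $\mathcal X_i=\{z\in\R^T_+:\sum_tz_t\ge\beta_i\}$ and $E_{i,t}(z)=\phi_{i,t}z$, with requirements $\beta_i\ge0$ and revenue rates $\phi_{i,t}\ge0$. In a \emph{general game}, each $\mathcal X_i\subset\R^T_+$ is a nonempty generalized polymatroid, and each $E_{i,t}$ is concave and continuously differentiable on $[0,\infty)$.
\end{defi}

Basic games with $C_1=\dots=C_T$ are the games of \cite{AC}, except that we impose no hard capacity limit. If a limit is added, an equilibrium whose loads are strictly below it remains an equilibrium without it, by convexity. Our uniqueness statements then apply to those equilibria.

\subsection{Relation to Atomic Splittable Games on Polymatroids}

Slots play the role of parallel links, and generalized polymatroids describe further restrictions on how a flow may be split. Let $\Omega=\{0,1,\dots,T\}$. A generalized polymatroid is obtained by deleting coordinate $0$ from a base polyhedron
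\[
B(f)=\{z\in\R^\Omega: z(S)\le f(S)\ \ \forall S\subset\Omega,\ \ z(\Omega)=0\},
\]
where $f$ is submodular with values in $\R\cup\{\infty\}$ and $f(\emptyset)=f(\Omega)=0$. We use the following standard facts \cite{FT,Fuj}.
\begin{itemize}
\item[P1:] A nonempty set defined by lower and upper bounds on $z(S)$, for sets $S$ that are pairwise nested or disjoint, is a generalized polymatroid.
\item[P2:] A nonempty intersection of a generalized polymatroid with a bounded box is a generalized polymatroid with finite $f$.
\item[P3:] For finite $f$, $\max_{z\in B(f)}p\cdot z=\int_{-\infty}^\infty f(\{t:p_t>c\})\,dc$.
\end{itemize}
By P1 every basic game is a general game. General games also cover power limits, availability windows, and intermediate deadlines.

Put $F_{i,t}(x)=m_{i,t}(x)-E'_{i,t}(x_{i,t})$. Since each consumer's problem is convex, a feasible $x$ is an equilibrium if and only if
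\begin{equation}\label{eq:vi}
\sum_tF_{i,t}(x)(z_t-x_{i,t})\ge0\qquad\forall i,\ \forall z\in\mathcal X_i .
\end{equation}

\begin{lem}\label{lem:exist}
Under either tariff, every general game has an equilibrium.
\end{lem}
\begin{proof}
Fix a feasible profile $z$ with largest entry $\bar z$. Within a slot the numbers $m_i(x)$ are non-negative, they are ordered like the $x_i$, and the largest is at least $A(X)$. For $X\ge N\bar z$, Chebyshev's sum inequality therefore gives
\[
\sum_im_i(x)(x_i-z_i)\ge(X/N-\bar z)\sum_im_i(x)\ge(X/N-\bar z)A(X),
\]
which grows superlinearly in $X$. For $X\le N\bar z$ the left side is bounded. By concavity, each revenue term $-E'_{i,t}(x_{i,t})(x_{i,t}-z_{i,t})$ is at least the affine function $-E'_{i,t}(z_{i,t})(x_{i,t}-z_{i,t})$. Hence the feasible profiles with $F(x)\cdot(x-z)<0$ form a bounded set. For a continuous map on a closed convex set, this implies that the variational inequality has a solution \cite[Prop.~2.2.3]{FP}.
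\end{proof}

Rosen's uniqueness argument \cite{Ros} multiplies differences of demands by differences of marginal payments. We first pass the latter through the function
\[
\psi_r(u)=\sgn(u)|u|^r\quad(u\ne0),\qquad\psi_r(0)=0 .
\]
Testing against nondecreasing functions in this way comes from the theory of completely accretive operators \cite{BC}. The next lemma is the form of that property which we need.

\begin{lem}\label{lem:poly}
Let $z$ and $z'$ maximize the linear functions with coefficient vectors $p$ and $p'$ over the same generalized polymatroid. Then $\sum_t\psi_r(p_t-p'_t)(z_t-z'_t)\ge0$ for every $r\ge0$.
\end{lem}
\begin{proof}
By P2 we may assume that $f$ is finite. Lift $z,z'$ to $B(f)$, set $p_0=p'_0=0$, and let $h(q)=\max_{y\in B(f)}q\cdot y$. By P3, $h(q+c\one)=h(q)$ for all $c$, and
\begin{equation}\label{eq:sub}
h(q+a+b)+h(q)\le h(q+a)+h(q+b)
\end{equation}
whenever $a,b\ge0$ have disjoint supports.

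Consider a nonempty set $S=\{t\in\Omega:p_t-p'_t>c\}$, and let $\varepsilon=\min_{t\in S}(p_t-p'_t-c)>0$. Define
\[
D(q)=h(q+\varepsilon\one_S)-h(q)=h(q-\varepsilon\one_{\Omega\setminus S})-h(q).
\]
By (\ref{eq:sub}), the first expression is nonincreasing in the coordinates outside $S$, and the second is nondecreasing in the coordinates in $S$. The vector $q=p-c\one-\varepsilon\one_S$ is at least $p'$ on $S$ and at most $p'$ outside $S$. Therefore
\[
\varepsilon z'(S)\le D(p')\le D(q)=h(p)-h(p-\varepsilon\one_S)\le\varepsilon z(S),
\]
where the outer inequalities use the optimality of $z'$ and $z$.

The vector $(\psi_r(p_t-p'_t))_{t\in\Omega}$ is a multiple of $\one$ plus a non-negative combination of such vectors $\one_S$, and its coordinate $0$ vanishes. Since $z(\Omega)=z'(\Omega)$, the claim follows.
\end{proof}

For two demand vectors $x,y$ in one slot, define
\[
\Gamma_r(x,y)=\sum_i\psi_r\big(m_i(x)-m_i(y)\big)(x_i-y_i).
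\]

\begin{lem}\label{lem:two}
Let $x\ne y$ be equilibria of a general game and let $r\ge0$. Then there is a slot whose demand vectors $x_t,y_t$ are distinct and satisfy $\Gamma_r(x_t,y_t)\le0$.
\end{lem}
\begin{proof}
By (\ref{eq:vi}), Lemma~\ref{lem:poly} applies to consumer $i$ with $p_t=-F_{i,t}(x)$ and $p'_t=-F_{i,t}(y)$. Summing over $i$ gives
\[
\sum_{i,t}\psi_r\big(F_{i,t}(x)-F_{i,t}(y)\big)(x_{i,t}-y_{i,t})\le0 .
\]
The revenue part of $F_{i,t}(x)-F_{i,t}(y)$ is zero or has the sign of $x_{i,t}-y_{i,t}$. As $\psi_r$ is nondecreasing, deleting that part does not increase any term. Thus $\sum_t\Gamma_r(x_t,y_t)\le0$, and slots with $x_t=y_t$ contribute zero.
\end{proof}

\section{Nash Equilibrium with Average-Cost Pricing}\label{sec:avg}

Throughout this section all slots use average-cost pricing. Our main result is the following, in which $\F$ may consist of a single cost.

\begin{thm}\label{thm:main}
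For a nonempty family $\F$ of admissible costs, the following are equivalent.
\begin{itemize}
\item[(a)] Every basic game with costs in $\F$, for all $N$ and $T$, has exactly one equilibrium.
\item[(b)] Every general game with costs in $\F$, for all $N$ and $T$, has exactly one equilibrium.
\item[(c)] $K(\F)\subset[a_r,b_r]$ for some $r\in[0,1]$, with $a_r,b_r$ as in (\ref{eq:ab}).
\end{itemize}
\end{thm}

We prove it as part of a statement that also accounts for market concentration. Call a profile \emph{$\sigma$-bounded} if $x_{i,t}\le\sigma X_t$ for all $i,t$, and use the same term for the demand vector of one slot. For $r\ge0$ let
\[
G_r(k)=\sup_{v\in\R}\,\big(1-\psi_r(v)\big)(v-1-k),\qquad
H_{r,\sigma}(\kappa)=G_r(\sigma\kappa)+G_r\big((1-\sigma)\kappa\big).
\]

\begin{thm}\label{thm:cap}
For $\sigma\in[3/4,1]$ and a nonempty family $\F$ of admissible costs, the following are equivalent.
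\begin{itemize}
\item[(a)] Every basic game with costs in $\F$ has at most one $\sigma$-bounded equilibrium.
\item[(b)] Every general game with costs in $\F$ has at most one $\sigma$-bounded equilibrium.
\item[(c)] There is $r\in[0,1]$ such that $H_{r,\sigma}(\kappa)\le1$ for all $\kappa\in K(\F)$.
\end{itemize}
\end{thm}

\subsection{Sufficiency of the Curvature Condition}

\begin{lem}\label{lem:G}
Each $G_r$ is finite, non-negative and convex, with $G_r(0)=0$, and its supremum may be restricted to $v\ne0$. Moreover:
\begin{itemize}
\item[(i)] $G_0(k)=2\max(0,-1-k)$ and $G_1(k)=k^2/4$.
\item[(ii)] For $k\ge0$, $G_r(k)$ is nondecreasing in $r$.
\item[(iii)] For $0<r\le1$, $G_r$ is strictly convex.
\item[(iv)] For $0\le r\le1$ and $k\ge-2$, we have $G_r(k)\le1$ if and only if $a_r\le k\le b_r$.
\end{itemize}
\end{lem}
\begin{proof}
The product defining $G_r$ is affine in $k$, vanishes at $v=1$, and can be positive only for $v$ strictly between $1$ and $1+k$. This gives finiteness, non-negativity, convexity, $G_r(0)=0$, and (ii). Part (i) is a direct calculation, which also shows that $v=0$ is not needed when $r=0$. For $r>0$ the same follows by continuity.

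For (iii), substitute $\tau=\psi_r(v)-1$ to obtain $G_r(k)=\max_\tau(k\tau-\gamma(\tau))$, where $\gamma(\tau)=\tau(\psi_{1/r}(1+\tau)-1)$ is differentiable. A maximizer satisfies $\gamma'(\tau)=k$, so it cannot serve two values of $k$. If $G_r$ were affine on an interval, a maximizer at an interior point would serve the whole interval.

For (iv), we examine when the product is at most $1$. For $v=-w<0$ the condition is $k\ge-1-w-1/(1+w^r)$. For $v=1+w>1$ it is $k\le w+1/((1+w)^r-1)$, and it is vacuous if $r=0$. For $0\le v\le1$ it always holds, because $0\le1-\psi_r(v)\le1-v$ and $v-1-k\le1+v$.
\end{proof}

\begin{lem}\label{lem:suff}
Let $\sigma\in[3/4,1]$ and $r\in[0,1]$, and suppose that $H_{r,\sigma}(\kappa_C(X))\le1$ for all $X>0$. Then $\Gamma_r(x,y)>0$ for all distinct $\sigma$-bounded demand vectors $x,y$ in a slot with cost $C$.
\end{lem}
\begin{proof}
Let $X,Y$ be the two loads. If $X=Y$, then $m_i(x)-m_i(y)=A'(X)(x_i-y_i)$ and the claim is clear. By symmetry assume $X>Y$. If $y$ is a multiple of $x$, possibly zero, then $x\ge y$, and (\ref{eq:mavg}) gives $m_i(x)>m_i(y)$ for all $i$. The claim follows in this case too.

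In the remaining case $Y>0$. Put $e=(x-y)/(X-Y)$, so that $\sum_ie_i=1$. For $\ell\in[Y,X]$ the vector $y+(\ell-Y)e$ is $\sigma$-bounded and has load $\ell$. Its share vector $s(\ell)=e+(y-Ye)/\ell$ is an injective function of $\ell$, because $y\ne Ye$. Along this segment
\[
\frac{dm_i}{d\ell}=A'(\ell)\big(1+e_i+\kappa_C(\ell)s_i(\ell)\big).
\]
Let $D=A(X)-A(Y)$, and let $\langle\cdot\rangle$ denote the mean with respect to the probability density $A'(\ell)/D$ on $[Y,X]$. Integration gives
\[
v_i:=\frac{m_i(x)-m_i(y)}{D}=1+e_i+k_i,\qquad k_i=\langle\kappa_Cs_i\rangle,
\]
and hence
\begin{equation}\label{eq:key}
\frac{\Gamma_r(x,y)}{D^r(X-Y)}=1-\sum_i\big(1-\psi_r(v_i)\big)e_i .
\end{equation}

Suppose that $r>0$. Since $e_i=v_i-1-k_i$, the definition of $G_r$ and Jensen's inequality give
\[
\sum_i\big(1-\psi_r(v_i)\big)e_i\le\sum_iG_r(k_i)\le\Big\langle\sum_iG_r(\kappa_Cs_i)\Big\rangle .
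\]
The vector $s(\ell)$ is majorized by $(\sigma,1-\sigma,0,\dots,0)$, and is a permutation of it for only finitely many $\ell$. At any other $\ell$ with $\kappa_C(\ell)\ne0$, the majorization inequality for strictly convex functions yields
\[
\sum_iG_r\big(\kappa_C(\ell)s_i(\ell)\big)<H_{r,\sigma}(\kappa_C(\ell))\le1 .
\]
If $\kappa_C(\ell)=0$ the sum is zero. The mean is therefore less than $1$, and (\ref{eq:key}) is positive.

Suppose that $r=0$. The hypothesis gives $\sigma\kappa_C\ge-3/2$. Let $S=\{i:v_i\le0<e_i\}$, so that (\ref{eq:key}) is at least $1-2e(S)$. For $i\in S$ we have $0<e_i\le-1-k_i\le2\langle s_i\rangle-1$. Thus $\langle s_i\rangle>1/2$, and $S$ has at most one element. For that element,
\[
e_i\le-1-k_i\le-1+\frac{3\langle s_i\rangle}{2\sigma}\le\frac12 .
\]
Equality would force $s_i(\ell)\equiv\sigma$, and then $e_i=\sigma\ne1/2$. Hence $e(S)<1/2$.
\end{proof}

\subsection{Necessity of the Curvature Condition}

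In this subsection we fix $\sigma\in[3/4,1]$ and assume that condition (c) of Theorem~\ref{thm:cap} fails. We first find, for each exponent separately, a slot that violates the linearized form of $\Gamma_r\ge0$. We then combine scaled copies of finitely many such slots, so that every consumer's total demand moves against its marginal payment. Finally we cancel these movements to obtain two equilibria.

Let $C\in\F$, and let $z\in\R^n$, $n\ge2$, have positive entries, load $Z$, and shares $s_l<\sigma$. The map $m$ is continuously differentiable near $z$, with Jacobian
\[
J=A'(Z)\big(I+(\one+\kappa_C(Z)s)\one^{\top}\big).
\]
Its determinant $A'(Z)^n(n+1+\kappa_C(Z))$ is positive.

\begin{defi}
A \emph{perturbation} consists of such $C$ and $z$, together with vectors $d$ and $u=Jd$ for which the numbers $|u_l|$ are nonzero and distinct. Its \emph{score} at $r\in\R$ is
\[
\Phi_r=\frac{\sum_l\psi_r(u_l)d_l}{\sum_l|u_l|^r}.
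\]
At $r=+\infty$ (respectively $-\infty$) the score is $\sgn(u_l)d_l$, where $|u_l|$ is largest (respectively smallest).
\end{defi}

Because the $|u_l|$ are distinct, the score is jointly continuous in $(u,d)$ and $r\in[-\infty,\infty]$.

\begin{lem}\label{lem:bad}
For every $r\in[-\infty,\infty]$ some perturbation has $\Phi_r<0$.
\end{lem}
\begin{proof}
Failure of (c) at $r=1$ gives $\kappa^*\in K(\F)$ with $H_{1,\sigma}(\kappa^*)>1$. By Lemma~\ref{lem:G}(i), $|\kappa^*|>2$, so $\kappa^*>2$. By Lemma~\ref{lem:G}(ii), $H_{r,\sigma}(\kappa^*)>1$ for all $r\ge1$. Thus for every $r\in[0,\infty)$ there is $\kappa=\kappa_C(Z)\in K(\F)$ with $H_{r,\sigma}(\kappa)>1$.

For such an $r$, choose $v_1,v_2\ne0$ so that $d_1=v_1-1-\sigma\kappa$ and $d_2=v_2-1-(1-\sigma)\kappa$ satisfy
\[
\big(1-\psi_r(v_1)\big)d_1+\big(1-\psi_r(v_2)\big)d_2>1 .
\]
Add $n$ further coordinates, each with $d_l=(1-d_1-d_2)/n$, and take $z=Zs$ with
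\[
s=\Big(1-\frac1n\Big)(\sigma,1-\sigma,0,\dots,0)+\frac{\one}{n(n+2)} .
\]
All shares lie in $(0,\sigma)$. Since $\sum_ld_l=1$, we have $u_l/A'(Z)=d_l+1+\kappa s_l$. As $n\to\infty$ the first two of these numbers tend to $v_1$ and $v_2$, while the others are equal and tend to $1$. Hence
\[
A'(Z)^{-r}\sum_l\psi_r(u_l)d_l\longrightarrow\psi_r(v_1)d_1+\psi_r(v_2)d_2+1-d_1-d_2<0 .
\]
Fix a large $n$. A small change of $u$, with $d=J^{-1}u$, makes the $|u_l|$ distinct and keeps the score negative.

For $r=+\infty$ use the same construction with $\kappa=\kappa^*$, $v_1=2$ and $v_2=1$. For large $n$ the entry $u_1>0$ is strictly the largest in absolute value, and $d_1=1-\sigma\kappa^*<0$.

For $r\in[-\infty,0)$ take any $C\in\F$, $z=(1,1,1)$ and $u=(\varepsilon,1,2)$. With $\gamma=1+\kappa_C(3)/3>0$ we get $A'(3)d_1=\varepsilon-\gamma(3+\varepsilon)/(1+3\gamma)$. As $\varepsilon\downarrow0$, the score tends to the limit of $d_1$, which is negative.
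\end{proof}

The next step uses P\'olya's positivity theorem \cite[Thm.~56]{HLP} in the following form. If a real polynomial $P$ of degree $n$ is negative on $[0,\infty)$, then for all large $\nu$ all $n+\nu+1$ coefficients of $(1+\zeta)^\nu P(\zeta)$ are negative.

\begin{lem}\label{lem:comb}
There exist $\rho>1$ and finitely many perturbations, indexed by $g$, with $u_{g,l}=\epsilon_{g,l}\rho^{k_{g,l}}$ for signs $\epsilon_{g,l}$ and integers $k_{g,l}$, that have the following property. There are a nonempty finite set $\Lambda\subset\mathbb Z$ and integers $n_{g,j}\ge0$, $j\in\mathbb Z$, such that $j+k_{g,l}\in\Lambda$ for all $l$ whenever $n_{g,j}>0$, and
\begin{equation}\label{eq:ck}
c_k:=\sum_{(g,j,l):\ j+k_{g,l}=k}n_{g,j}\,\rho^{j}\,\epsilon_{g,l}\,d_{g,l}<0\qquad\forall k\in\Lambda .
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:bad} and the compactness of $[-\infty,\infty]$, there are finitely many perturbations whose smallest score is negative at every $r$. By joint continuity this survives small changes of the vectors $u_g$, with $d_g=J_g^{-1}u_g$. Taking $\rho$ close to $1$, we may therefore round each $|u_{g,l}|$ to an integer power of $\rho$. Define the Laurent polynomials
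\[
P_g(\zeta)=\sum_l\epsilon_{g,l}d_{g,l}\zeta^{k_{g,l}},\qquad W_g(\zeta)=\sum_l\zeta^{k_{g,l}} .
\]
The score of $g$ at $r$ is the value of $P_g/W_g$ at $\zeta=\rho^r\in[0,\infty]$.

The functions $f_g=\max(0,-P_g/W_g)$ are continuous on $[0,\infty]$, and $\sum_gf_gP_g/W_g=-\sum_gf_g^2<0$ there. Bernstein approximation in the variable $\zeta/(1+\zeta)$ gives polynomials $B_g$, of degree at most $n$ and with non-negative coefficients, such that $B_g/(1+\zeta)^n\to f_g$ uniformly as $n\to\infty$. Put
\[
R=\sum_gB_gP_g\prod_{g'\ne g}W_{g'},\qquad W=(1+\zeta)^n\prod_gW_g ,
\]
and fix $n$ so large that $R/W<0$ on all of $[0,\infty]$.

Let $k_-$ and $k_+$ be the lowest and highest exponents in $W$. Every monomial that arises in expanding $R$ has its exponent in $[k_-,k_+]$. Since $R/W$ is negative at $0$ and at $\infty$, the coefficients of $\zeta^{k_-}$ and $\zeta^{k_+}$ in $R$ are negative. P\'olya's theorem, applied to $\zeta^{-k_-}R$, gives $\nu$ such that $(1+\zeta)^\nu R$ has a negative coefficient at every exponent in $\Lambda=\{k_-,\dots,k_++\nu\}$.

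Let $n_{g,j}\rho^j$ be the coefficient of $\zeta^j$ in $(1+\zeta)^\nu B_g\prod_{g'\ne g}W_{g'}$. These non-negative real numbers $n_{g,j}$ satisfy the support condition and (\ref{eq:ck}). As the inequalities are strict, we can replace the positive $n_{g,j}$ by nearby positive rationals and then clear denominators.
\end{proof}

\begin{lem}\label{lem:game}
Some basic game with costs in $\F$ has two distinct $\sigma$-bounded equilibria.
\end{lem}
\begin{proof}
A feasible profile $x$ of a basic game is an equilibrium if and only if there are multipliers $\lambda_i\ge0$ with $\lambda_i(\sum_tx_{i,t}-\beta_i)=0$ and
\begin{equation}\label{eq:kkt}
m_{i,t}(x)-\phi_{i,t}\ge\lambda_i\quad\forall t,\qquad\text{with equality if }x_{i,t}>0 .
\end{equation}
We construct two such profiles $x,y$ from the data of Lemma~\ref{lem:comb}.

There is one consumer $(\eta,k)$ for each $\eta\in\{1,-1\}$ and $k\in\Lambda$. There are also three auxiliary consumers, whose requirements and multipliers are zero. For a small $\delta>0$, give consumer $(1,k)$ the multiplier $\delta\rho^k$ in $x$ and $0$ in $y$, and give $(-1,k)$ the reverse. Thus
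\begin{equation}\label{eq:lam}
\lambda^x_{(\eta,k)}-\lambda^y_{(\eta,k)}=\eta\delta\rho^k .
\end{equation}
A consumer who is not assigned to a slot below has rate zero there, and demand zero in both profiles. Its marginal payment is the average cost in that slot. These average costs will be bounded below by a positive constant independent of $\delta$, so (\ref{eq:kkt}) holds for all unassigned consumers once $\delta$ is small.

\emph{Main slots.} For each $g$, each $j$ and each sign $\omega$, create $n_{g,j}$ slots with the cost of perturbation $g$. Assign coordinate $l$ to consumer $(\omega\epsilon_{g,l},\,j+k_{g,l})$. These consumers are distinct, because the $k_{g,l}$ are distinct for fixed $g$. In $y$ their demand vector is $z_g$. In $x$ it is the solution $z'$ near $z_g$ of
\[
m(z')=m(z_g)+\omega\delta\rho^ju_g .
\]
By the inverse function theorem, $z'$ exists for small $\delta$ and equals $z_g+\omega\delta\rho^jd_g+o(\delta)$. It is positive, $\sigma$-bounded, and different from $z_g$. Give the consumer $i$ at coordinate $l$ the rate $m_l(z_g)-\lambda^y_i$, which is positive for small $\delta$. Then (\ref{eq:kkt}) holds with equality for this consumer in $y$, and by (\ref{eq:lam}) also in $x$.

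For $i=(\eta,k)$, summing over the main slots gives
\[
\sum_t(x_{i,t}-y_{i,t})=\eta\delta c_k+o(\delta)=:-\eta\theta_i .
\]
By (\ref{eq:ck}), $\theta_i>0$ for small $\delta$. Choose any $C\in\F$, with average cost $A$. Fix $\delta$ so small that all of the above holds and every multiplier is less than $A(3)/2$.

\emph{Compensating slots.} For each $i=(\eta,k)$ create $L$ slots with cost $C$, and assign to them $i$ and the auxiliary consumers. In the profile where the multiplier of $i$ is positive, $i$ demands $\theta_i/L$ and each auxiliary consumer demands $1$. In the other profile, $i$ demands $0$ and each auxiliary consumer demands $\xi$, where
\begin{equation}\label{eq:xi}
A(3\xi)+\xi A'(3\xi)=A(3+\theta_i/L)+A'(3+\theta_i/L).
\end{equation}
The left side equals $(2A(3\xi)+C'(3\xi))/3$, which is continuous and strictly increasing. The right side tends to its value at $\xi=1$ as $L\to\infty$. Hence $\xi$ exists for large $L$ and tends to $1$.

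Give the auxiliary consumers the common value in (\ref{eq:xi}) as their rate, so that they satisfy (\ref{eq:kkt}) in both profiles. Give $i$ the rate
\[
\phi=A(3+\theta_i/L)+(\theta_i/L)A'(3+\theta_i/L)-\delta\rho^k>0 .
\]
Then (\ref{eq:kkt}) holds with equality in the profile where $i$ is active. In the other profile its multiplier is zero, and $A(3\xi)-\phi\to\delta\rho^k>0$. So for large $L$, (\ref{eq:kkt}) holds there too, the average costs exceed $A(3)/2$, and all shares are below $\sigma$.

The compensating slots add $\eta\theta_i$ to $\sum_t(x_{i,t}-y_{i,t})$. Consumer $i$ now has the same total demand in both profiles, and we define $\beta_i$ to be that total. All the equilibrium conditions then hold for both $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:cap}]
In Theorem~\ref{thm:cap}, (c) implies (b) by Lemmas~\ref{lem:two} and~\ref{lem:suff}, (b) implies (a) by P1, and (a) implies (c) by Lemma~\ref{lem:game}. Every profile is $1$-bounded, and $H_{r,1}=G_r$. Theorem~\ref{thm:main} is thus the case $\sigma=1$, combined with Lemma~\ref{lem:exist} and Lemma~\ref{lem:G}(iv).
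\end{proof}

\subsection{Consequences and Examples}

\begin{cor}\label{cor:34}
Every general game with admissible costs has at most one equilibrium in which no consumer takes more than $3/4$ of the load of any slot. The constant $3/4$ cannot be increased, even for basic games with one common cost.
\end{cor}
\begin{proof}
For $\kappa\ge-2$ and $\sigma\ge3/4$, Lemma~\ref{lem:G}(i) gives $H_{0,\sigma}(\kappa)\le4\sigma-2$, with equality at $\kappa=-2$. So condition (c) of Theorem~\ref{thm:cap} always holds for $\sigma=3/4$.

Now let $\sigma>3/4$, and define $C$ by $C''(X)=(X-1)^2e^X$ and $C(0)=C'(0)=0$. Then $\kappa_C(1)=-2$, which excludes $r=0$. Also $\kappa_C(X)+2\ge XC''(X)/C'(X)\to\infty$. Taking $v=2$ gives $G_r(k)\ge(2^r-1)(k-1)$, which excludes every $r>0$.
\end{proof}

For illustration, we list some of the intervals, with the two middle columns evaluated numerically.
\[
\begin{array}{c|cccc}
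r&0&1/5&1/2&1\\\hline
a_r&-3/2&-1.695&-1.859&-2\\
b_r&\infty&6.006&3.219&2
\end{array}
\]
Consider $C(X)=3X^5-10X^4+cX^3$, which is admissible for $c\ge10$. Its curvature
\[
\kappa_C(X)=2+\frac{6X^2-c}{6X^2-15X+c}
\]
has range $[2-\Delta,2+\Delta]$, where $\Delta^2=8c/(8c-75)$. For $c=10$ the range is $[-2,6]$. Taking $w$ small in (\ref{eq:ab}) shows that $a_r>-2$ for $r<1$, while $b_1=2$. Hence some basic game with this strictly convex cost in every slot has two equilibria. For $c=81/8$ the range is approximately $[-1.674,5.674]$. It lies in neither of the two extreme intervals, but it lies in the interval for $r=1/5$, so the equilibrium is always unique.

\medskip
\noindent{\bf Remark:} For $\beta_i=0$, it is stated in \cite{AC} that a tie for the highest revenue rate in a slot produces multiple equilibria. That derivation takes the marginal payment to be $A(X)$, omitting the term $x_iA'(X)$ in (\ref{eq:mavg}). With this term included, a tie need not cause multiplicity. For $C(X)=X^2$, one slot, and two consumers with rate $3$, the only equilibrium is $(1,1)$, in agreement with Theorem~\ref{thm:main}.

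\section{Nash Equilibrium with Increasing-Block Pricing}\label{sec:ibp}

We now let all slots use increasing-block pricing, for which no restriction on the curvature is needed.

\subsection{Concave Revenue Model}

The proof of the next lemma sums demands over the consumers whose marginal payment has risen, as is usual in arguments about substitutes; see, e.g., \cite{BGH}.

\begin{lem}\label{lem:ibp}
With increasing-block pricing and an admissible cost, $\Gamma_0(x,y)>0$ for all distinct demand vectors $x,y$.
\end{lem}
\begin{proof}
On $[0,\max_jx_j]$ the function $\xi\mapsto\sum_j\min(\xi,x_j)$ is strictly increasing and piecewise linear, with slope $|\{j:x_j>\xi\}|$. Inverting it gives
\begin{equation}\label{eq:inv}
x_i=\int_0^{q_i(x)}\frac{dv}{|\{j:q_j(x)>v\}|}.
\end{equation}
For a set $S$ of consumers, let $n_x(v)$ and $\bar n_x(v)$ count the consumers with $q_j(x)>v$ inside and outside $S$, respectively. With the convention $0/0=0$, (\ref{eq:inv}) yields
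\[
x(S)=\int_0^\infty\frac{n_x(v)}{n_x(v)+\bar n_x(v)}\,dv .
\]
Take $S=\{i:q_i(x)>q_i(y)\}$. Then $n_x\ge n_y$ and $\bar n_x\le\bar n_y$, so the integrand for $x$ is at least that for $y$. If $S$ is nonempty, then $n_x>0=n_y$ on the nonempty open interval between $\max_{i\in S}q_i(y)$ and $\max_{i\in S}q_i(x)$. Hence $x(S)>y(S)$. In the same way, $y(S')>x(S')$ if $S'=\{i:q_i(x)<q_i(y)\}$ is nonempty.

Since $C'$ is strictly increasing, (\ref{eq:mibp}) gives
\[
\Gamma_0(x,y)=\big(x(S)-y(S)\big)+\big(y(S')-x(S')\big).
\]
By (\ref{eq:inv}) the vector $q(x)$ determines $x$, so $S$ and $S'$ are not both empty.
\end{proof}

\begin{thm}\label{thm:ibp}
With increasing-block pricing and arbitrary admissible costs $C_1,\dots,C_T$, every general game has exactly one equilibrium.
\end{thm}
\begin{proof}
Existence is Lemma~\ref{lem:exist}. Uniqueness follows from Lemma~\ref{lem:two} with $r=0$ and Lemma~\ref{lem:ibp}.
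\end{proof}

\subsection{Zero-Revenue Model}

With identical slots and no revenue, the equilibrium found in \cite{AC} spreads the load evenly, which is the cheapest way to serve it. Cost minimization persists when the slots differ.

\begin{thm}\label{thm:opt}
With increasing-block pricing and admissible costs, the equilibrium of a basic game with all $\phi_{i,t}=0$ minimizes $\sum_tC_t(X_t)$ over all feasible profiles.
\end{thm}
\begin{proof}
The conditions (\ref{eq:kkt}) hold with the marginal payments (\ref{eq:mibp}). A consumer with some positive demand has $\lambda_i>0$, and a consumer with none has $\beta_i=0$. Hence $\sum_tX_t=\sum_i\beta_i$.

Let $\lambda=\max_i\lambda_i$. In every slot $\lambda_i\le m_{i,t}\le C_t'(X_t)$ for all $i$, so $\lambda\le C'_t(X_t)$. If $X_t>0$, a consumer $i$ with the largest demand in that slot has $q_i=X_t$, so $C'_t(X_t)=\lambda_i\le\lambda$. These are the optimality conditions for minimizing the convex function $\sum_tC_t(X_t)$ subject to $X_t\ge0$ and $\sum_tX_t\ge\sum_i\beta_i$. Every feasible profile satisfies these constraints.
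\end{proof}

\noindent{\bf Remark:} Average-cost pricing does not have this property. Take $C_1(X)=X^2$, $C_2(X)=X+X^2$, and two consumers with unit requirements and no revenue. The equilibrium loads are $(4/3,2/3)$, while the cheapest loads are $(5/4,3/4)$. The agreement between the two tariffs observed in \cite{AC} can therefore fail once the slots differ.

\section{Conclusion}\label{sec:concl}

We studied consumer load balancing with requirements and revenues present together, for admissible costs without a hard capacity limit. Under average-cost pricing, the equilibrium is unique for all populations and horizons exactly when the curvature of the unit price stays in one of the intervals (\ref{eq:ab}). For any admissible costs, at most one equilibrium keeps every consumer's share of every slot within $3/4$, and this constant is sharp. The games that prove necessity may have many consumers and slots, and we have not determined the exact condition for prescribed $N$ and $T$. Under increasing-block pricing the equilibrium is unique for all admissible costs, and in the basic zero-revenue game it minimizes the generation cost.

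\end{document}
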